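\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\vecop}{\operatorname{vec}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Excluded Risk of Low-Rank Perturbations\\ via Least-Squares Lifting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Zhu, Wu, and Xie on the worst-case risk lost when perturbations with a second-moment budget are confined to shared row and column spaces. One least-squares map yields one inequality. Both exact risk representations and the upper bound, with its original constant, are special cases of it, and no perturbation estimate for matrix square roots is needed. We also derive their companion theorem for Wasserstein budgets from a single Taylor expansion.
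\end{abstract}

\section{Introduction}\label{sec:intro}

Distributionally robust optimization (DRO) judges a decision $\theta$ by its worst-case risk
\[
 \sup_{\mathbb Q\in\mathcal A(\mathbb P)}\E_{\xi\sim\mathbb Q}[\ell(\theta;\xi)],
\]
where the ambiguity set $\mathcal A(\mathbb P)$ surrounds a nominal law $\mathbb P$ of $\xi=(X,Y)$. Zhu, Wu, and Xie \cite{zwx} generate such sets by moving a matrix input $X\in\R^{m_1\times m_2}$ to $X+Z$. The random displacement $Z$ obeys a moment budget $B\succ0$ or a Wasserstein budget $\rho>0$:
\begin{equation}\label{eq:budgets}
 \E[\vecop(Z)\vecop(Z)^\top]\preceq B
 \qquad\text{or}\qquad
 \E\|Z\|_F^2\le\rho^2.
\end{equation}
They ask how far the worst-case risk drops when $Z$ must equal $UCV^\top$, with fixed factors $U,V$ and a random core $C$. This drop is the \emph{excluded risk}.

Their main theorem \cite[Theorem~3.1]{zwx} treats the moment budget and losses that depend on linear features of $Z$. The restriction lowers the second-moment budget of the features from a matrix $D$ to a matrix $D_S$. The theorem expresses the two risks through $D$ and $D_S$, bounds the excluded risk on both sides by linear functions of $D-D_S$, and gives conditions for it to vanish.

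The original proof uses two constructions. A pseudoinverse lift, justified by an almost-sure range argument, identifies the restricted problem with a feature problem of budget $D_S$. Then the map $D_S^{1/2}D^{-1/2}$ passes from budget $D$ to budget $D_S$, and its error $D^{1/2}-D_S^{1/2}$ is estimated through a Sylvester equation. The square roots make this map send $D$ exactly to $D_S$. However, a budget need not be spent in full. In dimension one we may multiply by $t=D_S/D$ instead of $\sqrt t$, and the relative error $1-t$ is then already linear in $D-D_S$. We use a matrix form of this choice that also performs the lift. This note contains two simplifications.

\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \emph{Moment budgets.}
The map of Lemma~\ref{lem:lift} replaces both constructions, and its error is found by multiplying out a product. The resulting inequality \eqref{eq:main} contains the two representations and the upper bound of Theorem~\ref{thm:moment}. The range argument, the Sylvester equation, and the square-root estimate all drop out.
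\item \emph{Wasserstein budgets.}
The suboptimality of every feasible displacement is comparable to one affine function. Minimizing that function proves both bounds of \cite[Theorem~4.1]{zwx} at once, without duality or a case distinction (Theorem~\ref{thm:wass}).
\end{itemize}
Both theorems keep their original hypotheses, conclusions, and constants. No result of \cite{zwx} is assumed.

\subsection{Related work}

\emph{Moment ambiguity and dimension reduction.}
The closest work is \cite{zwx}, which contains the only earlier proofs of these theorems that we know. We keep its notation and its routine steps: the continuity estimate \eqref{eq:lip}, the supergradient construction of a multiplier, and the derivation of the lower bounds from weak duality. Duality for matrix moment constraints is studied in \cite{xu}, and reduced-dimensional moment DRO in \cite{cheng,jiang}. Exact lifting through linear maps is known for mean--covariance families as the projection property \cite{popescu,yu}.

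\emph{Factorization and least squares.}
Our tools are classical, and the contribution lies in how they are applied. Lemma~\ref{lem:core} concerns Anderson's shorted operator \cite{anderson}. The map in Lemma~\ref{lem:lift} is the linear least-mean-squares estimator \cite{kailath} of a white signal $w$ from $Fw$ plus uncorrelated noise of covariance $\Sigma-FF^\top$. That lemma can also be viewed as Douglas's factorization lemma \cite{douglas} for the block matrix $[\,F\ \ (\Sigma-FF^\top)^{1/2}\,]$, a device familiar from sums of operator ranges \cite{fillmore}. Inequality \eqref{eq:scaling} is the scaling inequality for a ball, used in the analysis of Frank--Wolfe methods \cite{kerdreux}. It also appears in the proof of \cite[Corollary~5.4]{zwx}, where it gives a convergence rate.

\subsection{Organization}
Section~\ref{sec:model} sets up the risks and proves the lifting lemma. Section~\ref{sec:moment} proves the main theorem, and Section~\ref{sec:wass} its Wasserstein companion.

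\subsection{Notation}
As in the two original theorems, $\mathbb P$ has atoms $(X_i,Y_i)$ with masses $p_i>0$, $i=1,\dots,N$. Inside an expectation, $i$ is a random index with these masses. A \emph{random vector} is square-integrable and jointly distributed with $i$. Thus a supremum over random vectors ranges over all conditional laws given $i$, including randomized ones. We write $\preceq$ for the Loewner order, $M(x):=\E[xx^\top]$, and $\|x\|_{L^2}^2:=\tr M(x)$. For a fixed matrix $A$,
\begin{equation}\label{eq:push}
 M(x)\preceq\Sigma\quad\Longrightarrow\quad M(Ax)\preceq A\Sigma A^\top.
\end{equation}
The pseudoinverse $\Sigma^\dagger$ of $\Sigma\succeq0$ is symmetric and satisfies $\Sigma\Sigma^\dagger\Sigma=\Sigma$ and $\Sigma^\dagger\Sigma\Sigma^\dagger=\Sigma^\dagger$.

\section{Low-Rank Ambiguity Sets}\label{sec:model}

Identify $Z$ with $z=\vecop(Z)\in\R^d$, where $d=m_1m_2$, and put $f_i(z):=\ell(\theta;X_i+Z,Y_i)$. A \emph{support} is a matrix $S=V\otimes U\in\R^{d\times k}$, where $U$ and $V$ have orthonormal columns. The restriction $Z=UCV^\top$ then reads $z=Su$ with $u=\vecop(C)$. With $B_S:=(S^\top B^{-1}S)^{-1}\succ0$, the restricted risks are defined by
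\[
 R_S^{\rm M}(B):=\sup_{M(u)\preceq B_S}\E f_i(Su),
 \qquad
 R_S^{\rm W}(\rho):=\sup_{\|u\|_{L^2}\le\rho}\E f_i(Su).
\]
The unrestricted risks $R^{\rm M}(B)$ and $R^{\rm W}(\rho)$ are the case $S=I_d$. The excluded risks are $\Delta_S^{\rm M}:=R^{\rm M}(B)-R_S^{\rm M}(B)$ and $\Delta_S^{\rm W}:=R^{\rm W}(\rho)-R_S^{\rm W}(\rho)$.

The first lemma writes the lost budget as a squared distance. Its last assertion (cf.\ \cite[Lemma~2.1]{zwx}) serves only to confirm that the definition of $R_S^{\rm M}$ agrees with \eqref{eq:budgets}.

\begin{lemma}[Lost budget as a distance]\label{lem:core}
For every $x\in\R^d$,
\begin{equation}\label{eq:distance}
 x^\top(B-SB_SS^\top)x=\min_{b\in\R^k}\,(Bx-Sb)^\top B^{-1}(Bx-Sb).
\end{equation}
Moreover, $M(Su)\preceq B$ if and only if $M(u)\preceq B_S$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
The objective equals $x^\top Bx-2b^\top S^\top x+b^\top B_S^{-1}b$ and is minimized at $b=B_SS^\top x$. This gives \eqref{eq:distance}, and hence $SB_SS^\top\preceq B$. For the equivalence, use \eqref{eq:push} with $A=S$ in one direction. In the other, use $A=B_SS^\top B^{-1}$, for which $AS=I_k$ and $ABA^\top=B_S$.
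\end{proof}

The next lemma contains the only construction needed for the main theorem.

\begin{lemma}[Least-squares lifting]\label{lem:lift}
Let $F$ be a matrix with $G:=FF^\top\preceq\Sigma$, and let $M(c)\preceq\Sigma$. Then $w:=F^\top\Sigma^\dagger c$ satisfies
\[
 M(w)\preceq I,
 \qquad
 M(c-Fw)\preceq(\Sigma-G)\Sigma^\dagger(\Sigma-G).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
By \eqref{eq:push}, $M(w)\preceq Q:=F^\top\Sigma^\dagger\Sigma\Sigma^\dagger F=F^\top\Sigma^\dagger F$. Since $Q^2=F^\top\Sigma^\dagger G\Sigma^\dagger F\preceq Q$, the eigenvalues of $Q$ lie in $[0,1]$. Next, $c-Fw=(I-G\Sigma^\dagger)c$, so \eqref{eq:push} gives
\[
 M(c-Fw)\preceq\Sigma-G\Sigma^\dagger\Sigma-\Sigma\Sigma^\dagger G+G\Sigma^\dagger G
 =(\Sigma-G)\Sigma^\dagger(\Sigma-G).\qedhere
\]
\end{proof}

\subsection{Continuity and duality}

Under the moment budget, the losses have the following form.

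\begin{assumption}[Feature losses]\label{ass:feature}
There is $S_0=V_0\otimes U_0\in\R^{d\times k_0}$ with orthonormal columns such that $f_i(z)=h_i(S_0^\top z)$ for all $i$. Each $h_i$ is twice continuously differentiable, with $-LI\preceq\nabla^2h_i\preceq LI$ on $\R^{k_0}$.
\end{assumption}

For a random vector $c$ in $\R^{k_0}$ and a matrix $\Sigma\succeq0$, set
\[
 J(c):=\E h_i(c),\qquad
 \mathcal V_0(\Sigma):=\sup_{M(c)\preceq\Sigma}J(c),\qquad
 g_0:=\bigl(\E\|\nabla h_i(0)\|^2\bigr)^{1/2}.
\]
Integrating the bound $\|\nabla h_i(x)\|\le\|\nabla h_i(0)\|+L\|x\|$ along a segment gives
\[
 |h_i(c)-h_i(y)|\le\Bigl(\|\nabla h_i(0)\|+\frac L2\|c\|+\frac L2\|y\|\Bigr)\|c-y\|.
\]
Taking expectations and applying Cauchy--Schwarz to each term, we get
\begin{equation}\label{eq:lip}
 |J(c)-J(y)|\le\bigl(g_0+L\sqrt{\tr\Sigma}\bigr)\|c-y\|_{L^2}
 \qquad\text{whenever } M(c),M(y)\preceq\Sigma.
\end{equation}
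The case $y=0$ shows that $\mathcal V_0$ is finite.

Now let $\Psi(\Lambda):=\sum_ip_i\sup_x\{h_i(x)-x^\top\Lambda x\}$. Since $J(c)\le\tr[\Lambda M(c)]+\Psi(\Lambda)$, we have the weak duality bound
\begin{equation}\label{eq:weak}
 \mathcal V_0(\Sigma)\le\tr(\Lambda\Sigma)+\Psi(\Lambda)
 \qquad\text{for all }\Lambda,\Sigma\succeq0.
\end{equation}
The main theorem refers to a multiplier attaining this bound. For completeness, we include the standard proof that one exists, as in \cite[Proposition~2.3]{zwx}.

\begin{proposition}[Existence of a multiplier]\label{prop:dual}
For every $D\succ0$ there is $\Lambda_0\succeq0$ with
\begin{equation}\label{eq:dual}
 \mathcal V_0(D)=\tr(\Lambda_0D)+\Psi(\Lambda_0).
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
The function $\mathcal V_0$ is nondecreasing. It is concave because $J$ and $M$ are affine under mixtures of conditional laws. A finite concave function on a convex subset of a Euclidean space has a supergradient at each interior point \cite[Theorem~23.4]{rockafellar}. Hence some symmetric $\Lambda_0$ satisfies
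\[
 \mathcal V_0(\Sigma)-\tr(\Lambda_0\Sigma)\le\mathcal V_0(D)-\tr(\Lambda_0D)
 \qquad\text{for all }\Sigma\succeq0.
\]
Taking $\Sigma=D+vv^\top$ shows that $\Lambda_0\succeq0$. For $\Sigma=\sum_ip_ix_ix_i^\top$, the left side is at least $\sum_ip_i\{h_i(x_i)-x_i^\top\Lambda_0x_i\}$. The supremum over $x_1,\dots,x_N$ gives ``$\ge$'' in \eqref{eq:dual}, and \eqref{eq:weak} gives ``$\le$''.
\end{proof}

\section{Moment Budgets}\label{sec:moment}

The unrestricted and restricted feature budgets are
\[
 D:=S_0^\top BS_0\succ0,
 \qquad
 D_S:=S_0^\top SB_SS^\top S_0\succeq0.
\]
We now prove the main theorem in full.

\begin{theorem}[Excluded risk under moment budgets {\cite[Theorem~3.1]{zwx}}]\label{thm:moment}
Suppose that $B\succ0$ and Assumption~\ref{ass:feature} holds. Fix any support $S$ and any $\Lambda_0\succeq0$ satisfying \eqref{eq:dual}.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=2pt]
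\item We have $0\preceq D_S\preceq D$, $\ R^{\rm M}(B)=\mathcal V_0(D)$, and $R_S^{\rm M}(B)=\mathcal V_0(D_S)$.
\item With $c_D:=(g_0+L\sqrt{\tr D})/\sqrt{\lambda_{\min}(D)}$,
\[
 \tr[\Lambda_0(D-D_S)]\le\Delta_S^{\rm M}\le c_D\tr(D-D_S).
\]
\item If $\alpha\ge0$ and $\nabla^2h_i\succeq\alpha I$ on $\R^{k_0}$ for all $i$, then $\Lambda_0\succeq\frac\alpha2I$ and $\Delta_S^{\rm M}\ge\frac\alpha2\tr(D-D_S)$.
\item If $\range(BS_0)\subseteq\range(S)$, then $\Delta_S^{\rm M}=0$. The converse holds if $\Lambda_0\succ0$, and hence if \textup{(iii)} applies with $\alpha>0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
By \eqref{eq:distance} with $x=S_0v$, the number $v^\top(D-D_S)v$ is the squared distance from $BS_0v$ to $\range(S)$ in the norm defined by $B^{-1}$. Therefore
\begin{equation}\label{eq:order}
 D_S\preceq D,\quad\text{with equality if and only if }\range(BS_0)\subseteq\range(S).
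\end{equation}

Put $F:=S_0^\top SB_S^{1/2}$, so that $FF^\top=D_S$. The substitution $u=B_S^{1/2}w$ gives $R_S^{\rm M}(B)=\sup_{M(w)\preceq I}J(Fw)$. We claim that for every $\Sigma\succeq D_S$,
\begin{equation}\label{eq:main}
 0\le\mathcal V_0(\Sigma)-R_S^{\rm M}(B)
 \le\bigl(g_0+L\sqrt{\tr\Sigma}\bigr)
 \sqrt{\tr\bigl[(\Sigma-D_S)\Sigma^\dagger(\Sigma-D_S)\bigr]}.
\end{equation}
The first inequality holds because $M(w)\preceq I$ implies $M(Fw)\preceq D_S\preceq\Sigma$. For the second, let $M(c)\preceq\Sigma$ and take $w$ from Lemma~\ref{lem:lift}. Then $J(c)-R_S^{\rm M}(B)\le J(c)-J(Fw)$. By \eqref{eq:lip} and the bound on $M(c-Fw)$, this is at most the right side of \eqref{eq:main}. The supremum over $c$ proves the claim.

At $\Sigma=D_S$, \eqref{eq:main} says that $R_S^{\rm M}(B)=\mathcal V_0(D_S)$. For the support $I_d$, this identity reads $R^{\rm M}(B)=\mathcal V_0(D)$, which completes (i). At $\Sigma=D$, \eqref{eq:main} gives the upper bound in (ii), because $D-D_S\succeq0$ implies
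\[
 \tr\bigl[(D-D_S)D^{-1}(D-D_S)\bigr]
 \le\frac{\tr[(D-D_S)^2]}{\lambda_{\min}(D)}
 \le\frac{[\tr(D-D_S)]^2}{\lambda_{\min}(D)}.
\]
For the lower bound, subtract \eqref{eq:weak} at $(\Lambda,\Sigma)=(\Lambda_0,D_S)$ from \eqref{eq:dual}.

For (iii), $\Psi(\Lambda_0)$ is finite by \eqref{eq:dual}, so $h_1(x)-x^\top\Lambda_0x$ is bounded above. The same is then true of its quadratic minorant $h_1(0)+\nabla h_1(0)^\top x+x^\top(\frac\alpha2I-\Lambda_0)x$, which forces $\Lambda_0\succeq\frac\alpha2I$. Finally, (ii) implies
\[
 \lambda_{\min}(\Lambda_0)\tr(D-D_S)\le\Delta_S^{\rm M}\le c_D\tr(D-D_S).
\]
This gives the rest of (iii). With \eqref{eq:order} it also gives (iv), since a positive semidefinite matrix vanishes exactly when its trace does.
\end{proof}

\begin{remark}[The cost of unspent budget]
At $\Sigma=D$, the proof replaces $c$ by $Fw=D_SD^{-1}c$. Its second moment is at most $D_SD^{-1}D_S$, which can be much smaller than $D_S$. Even so, the resulting upper bound can be attained. Take $k_0=1$, $h_i(x)=x$, $L=0$, and $S^\top S_0=0$. Then $D_S=0$ and $\Delta_S^{\rm M}=\sqrt D=c_D\tr(D-D_S)$.
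\end{remark}

\section{Wasserstein Budgets}\label{sec:wass}

We now drop Assumption~\ref{ass:feature}. Following \cite[Section~4]{zwx}, let each $f_i$ be twice continuously differentiable with $\|\nabla^2f_i\|_{\rm op}\le L$ on $\R^d$. Suppose also that for some $\lambda_*>L/2$ the maximizers $z_i^*=\vecop(Z_i^*)$ of $f_i(z)-\lambda_*\|z\|^2$ satisfy $\E\|z_i^*\|^2=\rho^2$. For a support $S=V\otimes U$, put
\[
 a_S:=\bigl(\E\|S^\top z_i^*\|^2\bigr)^{1/2}
 =\Bigl(\sum_ip_i\|U^\top Z_i^*V\|_F^2\Bigr)^{1/2}.
\]

\begin{theorem}[Excluded risk under Wasserstein budgets {\cite[Theorem~4.1]{zwx}}]\label{thm:wass}
Under these hypotheses, $R^{\rm W}(\rho)=\E f_i(z_i^*)$, $\ 0\le a_S\le\rho$, and
\begin{equation}\label{eq:wass}
 (2\lambda_*-L)\rho(\rho-a_S)\le\Delta_S^{\rm W}\le(2\lambda_*+L)\rho(\rho-a_S).
\end{equation}
The excluded risk is zero exactly when $UU^\top Z_i^*VV^\top=Z_i^*$ for all $i$.
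\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:wass}]
For a random vector $z$ with $\|z\|_{L^2}\le\rho$, let $\tau(z):=\rho^2-\E\langle z_i^*,z\rangle=\E\langle z_i^*,z_i^*-z\rangle$. Expanding the square gives
\begin{equation}\label{eq:scaling}
 0\le\E\|z-z_i^*\|^2\le2\tau(z).
\end{equation}
Since $\nabla f_i(z_i^*)=2\lambda_*z_i^*$, Taylor's formula shows that $\E[f_i(z_i^*)-f_i(z)]$ differs from $2\lambda_*\tau(z)$ by at most $\frac L2\E\|z-z_i^*\|^2\le L\tau(z)$. Thus
\[
 0\le(2\lambda_*-L)\tau(z)\le\E f_i(z_i^*)-\E f_i(z)\le(2\lambda_*+L)\tau(z).
\]
In particular, the feasible displacement $z_i^*$ attains $R^{\rm W}(\rho)$. Now take infima over $z=Su$ with $\|u\|_{L^2}\le\rho$. The supremum of $\E\langle S^\top z_i^*,u\rangle$ over this ball is $\rho a_S$, so $\inf_u\tau(Su)=\rho(\rho-a_S)$, and \eqref{eq:wass} follows. The remaining assertions follow from \eqref{eq:wass} and $\rho^2-a_S^2=\sum_ip_i\|z_i^*-SS^\top z_i^*\|^2$.
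\end{proof}

\section{Closing Remarks}

Under the moment budget, the exact reduction to features is the zero-error case of the estimate that bounds the excluded risk, so one least-squares map proves both. Under the Wasserstein budget, the two bounds are the two sides of one Taylor estimate. The minimal lossless dimensions in \cite[Corollaries~3.3 and~4.3]{zwx} are deduced there from the statements of these theorems, and those deductions apply unchanged. The generation algorithm of \cite[Section~5]{zwx} is a separate matter that we have not revisited.

\end{document}
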